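\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\phat}{\hat{p}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nv}{\mathcal{N}_v}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{Example}{Example}

\begin{document}

\title{A Short Proof that the Influence Graph of a Markov Process with Random Resets Can Be Learned}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Senthil and Chatterjee gave a logarithmic sample bound for a greedy algorithm that learns the influence graph of a Markov process with occasional resets to the past. Their argument compares the data with a stationary distribution through a spectral concentration inequality. We give an elementary proof that needs no mixing. A covariance identity shows that the tests made by the algorithm are correct after one step of the dynamics from any starting law, and a martingale bound shows that the data are close to some such law. The threshold, originally an unspecified constant, becomes explicit. The non-degeneracy and spectral hypotheses drop out, and so does the dependence on the length of a reset. For larger thresholds, up to the stationary entropy gap, we show that the original bound can fail and prove a corrected one.
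\end{abstract}

\begin{IEEEkeywords}
Graph learning, random resets, conditional entropy, martingales.
\end{IEEEkeywords}

\section{Introduction}
Opinions in a social network, spikes in a nervous system and shocks in a market spread along directed graphs that must be inferred from time series. Such a series need not be Markov, because old events sometimes regain their influence. Senthil and Chatterjee \cite{SC} describe this with the past influence model (PIM), in which a hidden coin decides whether the next state is generated from the present state or from the state $d$ steps earlier. Their main theorem says that, if resets are rare, the algorithm \textbf{PIMRecGreedy} recovers a bounded degree graph on $n$ nodes from $O(d^2+d\log n)$ samples.

The argument in \cite{SC}, the only one we know of, re-pairs the samples according to the hidden coins, bounds the number of resets, and thins the data to a Markov chain. It then applies the Hoeffding inequality for general Markov chains of Fan, Jiang and Sun \cite{FJS}, with an eigenvalue estimate taken from Bagewadi and Chatterjee \cite{BC}. These steps serve to show that the empirical distribution is close to the stationary one.

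The algorithm needs less. It succeeds when the empirical distribution is close to \emph{any} law produced by one step of the dynamics, because that step already supplies enough fresh noise to expose a missing neighbor. These laws form a convex set. We can therefore compare the samples with the average of their own conditional laws, for which the Azuma--Hoeffding argument suffices. Beyond basic facts about entropy and coupling, we use only Pinsker's inequality and Hoeffding's lemma.

The ingredients have precedents. Ray et al.\ \cite{RSS} introduced the recursive greedy algorithm and the last-node argument of Lemma~\ref{lem:greedy}. Bresler \cite{Bresler} showed for Ising models that, under any conditioning that misses a neighbor, \emph{some} missing neighbor is informative, and Hamilton et al.\ \cite{HKM} extended this to Markov random fields. Lemma~\ref{lem:gap} carries that idea over to the PIM, where linearity makes it short. Fresh noise has replaced mixing in work on Glauber dynamics \cite{BGS,SWMM,TD} and on linear systems \cite{SMTJR}. Lemma~\ref{lem:cont} is a simple form of a known continuity bound \cite{Winter,AS}, and the splitting of a dependent sum in Lemma~\ref{lem:conc} goes back to Hoeffding \cite{Hoeffding}. The coupling used for larger thresholds is of Dobrushin's type \cite{Dobrushin}; see \cite{KBS,BC} for related mixing bounds.

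Sections~\ref{sec:model} and~\ref{sec:problem} set up the model and the problem. Section~\ref{sec:alg} states the algorithm and the theorem, and Section~\ref{sec:kappa} compares the theorem with that of \cite{SC}. The Appendix contains the proofs.

\section{The Past Influence Model}\label{sec:model}
\subsection{Dynamics}
Let $G=(V,E)$ be a directed graph on $n$ nodes, with loops allowed. Write $\Nv=\{u\ne v:(u,v)\in E\}$ and $\Delta=\max_v|\Nv|\ge1$. The edges have weights $a_{uv}>0$ with $\sum_u a_{uv}=1$.

Node $v$ has a hidden parameter $X_v(t)\in[0,1]$. Given $X(t)$ and the past, the nodes independently draw
\begin{align*}
M_v(t)&\sim\min\{\mathrm{Poisson}(\mu_v(X_v(t))),\bar M\}+1,\\
N_v(t)&\sim\mathrm{Binomial}(M_v(t),X_v(t)),
\end{align*}
where $\mu_v:[0,1]\to[0,\bar\mu]$ is $L$-Lipschitz. The ratio $Y_v(t)=N_v(t)/M_v(t)$ lies in the set $\chi$ of fractions in $[0,1]$ with denominator at most $\bar M+1$. Put $s=|\chi|$.

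Fix $d\ge1$. At each time $t\ge d$ a coin $C(t)\sim\mathrm{Ber}(p)$ is tossed, and $C(t)=1$ for $t<d$. Let $t^*=t$ if $C(t)=1$, and $t^*=t-d$ otherwise. Then
\begin{align}
X_v(t+1)={}&(1-\alpha_v)\big[(1-\beta)Z_v(t)+\beta l_v\big]\nonumber\\
&+\alpha_v\sum_u a_{uv}Y_u(t^*),\label{eq:dyn}
\end{align}
where $\alpha_v,\beta\in(0,1)$ and $l_v\in[0,1]$. The vectors $Z(t)\in[0,1]^V$ are identically distributed, with means $\bar z_v\in(0,1)$. Both $C(t)$ and $Z(t)$ are drawn independently of each other and of the past. The law of $Y(0)$ is arbitrary.

Without resets, $Y$ is a Markov chain $W$ on $\chi^V$, whose transition matrix we call $K$. With resets, $Y(t+1)$ is drawn from $K(Y(t^*),\cdot)$.

\subsection{Laws of Consecutive States}
Logarithms are natural. For a law $q$ of a pair $(Y,Y^+)\in\chi^V\times\chi^V$ and a set $Q\subseteq V\setminus\{v\}$, the \emph{gain} of a node $u$ is
\[
I_q(v,u|Q)=H(Y_v^+|Y_v,Y_Q)-H(Y_v^+|Y_v,Y_Q,Y_u).
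\]
We say that $q$ \emph{has gap $g$} if, for all $v$ and $Q$, the largest gain $\max_u I_q(v,u|Q)$ is zero when $\Nv\subseteq Q$ and at least $g$ otherwise.

Let $\phat$ be the empirical law of the pairs $(Y(t),Y(t+1))$, $0\le t\le T-2$. A \emph{$k$-step law} is a law of the form
\[
q(y,y')=(\nu K^k)(y)\,K(y,y'),
\]
where $\nu$ is any distribution on $\chi^V$. An average of $k$-step laws is a $k$-step law. So is the law $\pi$ of two consecutive states of the stationary chain $W$.

Finally, $\|q-q'\|_m$ denotes the maximum of $|q(A)-q'(A)|$ over the events $A$ that are determined by $(Y_v^+,Y_v,Y_Q)$ for some $v$ and some $Q$ with $|Q|\le m$.

\section{The Learning Problem}\label{sec:problem}
The learner sees $Y(0),\dots,Y(T-1)$ but not the coins. Given $\gamma\in(0,1)$, it must return all the sets $\Nv$ correctly with probability at least $1-\gamma$.

\section{The Algorithm and Its Guarantee}\label{sec:alg}
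For each $v$, \textbf{PIMRecGreedy}$(\kappa)$ starts with $\hat T(v)=\emptyset$ and repeats the following \emph{pass}.
\begin{enumerate}
\item Set $U=\hat T(v)$.
\item While $\max_u I_{\phat}(v,u|U)>\kappa/2$, add a maximizer to $U$.
\item If nothing was added, stop and return $\hat T(v)$. Otherwise put the last added node into $\hat T(v)$.
\end{enumerate}

We recall the setting of \cite[Theorem~1]{SC}. Assumption~1 there asks that, for $u\in\Nv\setminus Q$ and every value of $(Y_v,Y_Q)$, some value of $Y_u$ shifts the conditional law of $Y_v^+$ under $\pi$ by a fixed amount in $\ell_1$. The threshold is then introduced as some constant $\kappa>0$ for which
\begin{equation}\label{eq:stat}
I_\pi(v,u|Q)>\kappa\quad\text{whenever }u\in\Nv\setminus Q.
\end{equation}
With $c>0$, the other parameters are\footnote{Our $P$ and $\xi$ are the $|P|_{\max}$ and $|\xi|$ of \cite{SC}. Using a larger value of $P$ only strengthens the hypotheses.}
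\begin{gather*}
P=\Big\lfloor\frac{2\log s}{\kappa}\Big\rfloor+1,\qquad \xi=s^{P+2},\\
\Lambda=\log\frac{c+2n^{P+1}\xi}{\gamma},
\end{gather*}
and accuracies $\delta,\delta'\in(0,1]$ such that, with $\epsilon+\epsilon'=\kappa$,
\begin{equation}\label{eq:acc}
\delta\log(\xi/\delta)\le\epsilon/4,\qquad
\delta'\log(\xi/\delta')\le\epsilon'/4.
\end{equation}
Resets are rare in the sense that, for some $\alpha<1$, $\beta_1\in(0,1)$ and $c_1>0$,
\begin{equation}\label{eq:reset}
\begin{gathered}
1-p=\frac{(T-1)^\alpha}{\beta_1(T-d-1)},\\
\beta_1\delta'-4(T-1)^{\alpha-1}>c_1.
\end{gathered}
\end{equation}
Let $\rho$ be the spectral radius of the matrix $(\alpha_va_{uv})$, and let $\lambda=2(\bar\mu+L)\rho$. The theorem of \cite{SC} asserts recovery when $\lambda<1$ and
\begin{equation}\label{eq:SC}
T\ge\max\Big\{\frac{12\delta'\beta_1}{c_1^2}\Lambda,\ d^2-d+2+(d+1)F(\lambda)\Lambda\Big\},
\end{equation}
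where
\[
F(\lambda)=\frac{2(1+\lambda)\xi^2}{(1-\lambda)\delta^2}.
\]
The printed statement has $1/F(\lambda)$ in place of $F(\lambda)$. Inequality (23) of \cite{SC} shows that $F(\lambda)$ is intended. We treat both versions.

Define the constants
\begin{gather*}
w=\min_{v,\ u\in\Nv}\alpha_va_{uv},\qquad \kappa_0=8w^2\sigma^4,\\
\sigma^2=\min_u\frac{(1-\alpha_u)\beta(1-\beta)\min\{\bar z_u,1-\bar z_u\}}{\bar M+1}.
\end{gather*}
They involve only the local parameters of the model, and not $n$, $d$ or $T$.

\begin{Theorem}\label{thm:main}
Assume \eqref{eq:acc} and \eqref{eq:reset}, and let $0<\kappa\le\kappa_0$. Then PIMRecGreedy$(\kappa)$ recovers the influence graph with probability at least $1-\gamma$ if
\[
T\ge1+\xi^2\Lambda/\delta^2,
\]
and in particular if $\lambda<1$ and \eqref{eq:SC} holds. If $\kappa$ is small enough in terms of $\kappa_0$, $s$ and $\gamma$, the first term of \eqref{eq:SC} alone suffices, and hence so does the printed bound.
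\end{Theorem}

\section{Choice of the Threshold}\label{sec:kappa}
No value of $\kappa$ is specified in \cite{SC}, and if $\kappa$ satisfies \eqref{eq:stat}, so does every smaller positive constant. Theorem~\ref{thm:main} therefore proves the theorem of \cite{SC}, for every model it covers, with a threshold of the kind it calls for. It uses neither Assumption~1 nor the spectral condition.

One could also read \cite{SC} as claiming the bound for \emph{every} $\kappa$ that satisfies \eqref{eq:stat}. That claim is false, with either $F$ or $1/F$, as Example~\ref{ex} shows: a small $\lambda$ does not make the chain mix. The claim holds, with the same constants, once $\lambda$ is replaced by
\[
\lambda'=\max\{1,\,2(\bar\mu+L)\}\cdot\max_v\alpha_v .
\]

\begin{Theorem}\label{thm:large}
Assume \eqref{eq:stat}, \eqref{eq:acc}, \eqref{eq:reset} and $\lambda'<1$. Then PIMRecGreedy$(\kappa)$ recovers the influence graph with probability at least $1-\gamma$ if $T\ge1+(d+1)F(\lambda')\Lambda$.
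\end{Theorem}

If the $\alpha_v$ are all equal, then $\lambda'=\max\{\rho,\lambda\}$. In that case $\lambda<1$ implies $\lambda'<1$, and the two rates coincide when $\bar\mu+L\ge1/2$. For unequal $\alpha_v$, the condition $\lambda'<1$ can be more restrictive than $\lambda<1$. This restriction does not concern Theorem~\ref{thm:main}.

\section{Conclusion}
The guarantee for PIMRecGreedy follows from the noise in a single step of the dynamics. Mixing enters only when the threshold is raised above $\kappa_0$, towards the stationary gap. The two explicit sample bounds above use \eqref{eq:reset} only to keep the expected fraction of resets below $\delta'/4$. They therefore also hold for any constant reset probability $1-p<\delta'/4$. Constant reset probabilities were left for future work in \cite{SC}, and we do not treat larger ones.

\appendix

Lemma~\ref{lem:gap} shows that every one-step law has a gap. Lemmas~\ref{lem:cont} and~\ref{lem:greedy} show that the algorithm succeeds near such a law, and Lemma~\ref{lem:conc} shows that $\phat$ is near one. Lemma~\ref{lem:mix} is needed only for Theorem~\ref{thm:large}.

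We quote two standard facts. Pinsker's inequality \cite{CT} says that relative entropy is at least twice the square of total variation distance. Hoeffding's lemma \cite{Hoeffding} says that $\E e^{zD}\le e^{z^2/8}$ if $D$ has mean zero and lies in an interval of length one.

\begin{Lemma}\label{lem:gap}
Every one-step law $q$ has gap $\kappa_0$.
\end{Lemma}

\begin{proof}
The law of $Y_v^+$ given $Y$ depends only on $Y_v$ and $Y_{\Nv}$, so all gains vanish if $\Nv\subseteq Q$. Otherwise put $B=(Y_v,Y_Q)$, $w_u=\alpha_va_{uv}$ and $S=\sum w_uY_u$, where all sums run over $u\in\Nv\setminus Q$. By \eqref{eq:dyn}, $\E[Y_v^+|Y]$ equals $S$ plus a function of $B$. Hence
\begin{equation}\label{eq:cov}
\sum w_u\,\E\Cov(Y_v^+,Y_u|B)=\E\Var(S|B).
\end{equation}

As $q$ is a one-step law, $Y$ is drawn from a hidden vector $X$ of the form \eqref{eq:dyn}. Let $\zeta=(1-\beta)Z_u+\beta l_u$. By concavity of $x(1-x)$,
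\begin{align*}
X_u&(1-X_u)\ge(1-\alpha_u)\zeta(1-\zeta)\\
&\ge(1-\alpha_u)\beta(1-\beta)\big[Z_u(1-l_u)+(1-Z_u)l_u\big].
\end{align*}
Thus $\E\Var(Y_u|X)\ge\E[X_u(1-X_u)]/(\bar M+1)\ge\sigma^2$. The coordinates of $Y$ are independent given $X$, so
\begin{align*}
\E\Var(S|B)&\ge\E\Var(S|B,X)\\
&\ge\sigma^2\sum w_u^2\ \ge\ w\sigma^2\sum w_u.
\end{align*}
By \eqref{eq:cov}, some $u$ has $\E\Cov(Y_v^+,Y_u|B)\ge w\sigma^2$.

The covariance of two $[0,1]$-valued variables is the difference between the means of $(y-\frac12)(y'-\frac12)\in[-\frac14,\frac14]$ under their joint and product laws. Its absolute value is therefore at most half the total variation distance between these laws. Pinsker's inequality for each value of $B$, followed by Jensen's inequality, gives
\begin{equation}\label{eq:pinsker}
I_q(v,u|Q)\ge8\big(\E\Cov(Y_v^+,Y_u|B)\big)^2,
\end{equation}
which is at least $\kappa_0$.
\end{proof}

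Let $\psi(\theta)=\theta\log(es/\theta)$. This function is strictly increasing on $[0,1]$.

\begin{Lemma}\label{lem:cont}
If $\|q-q'\|_m\le\theta\le1$ and $|Q|\le m$, the values of $H(Y_v^+|Y_v,Y_Q)$ under $q$ and $q'$ differ by at most $\psi(\theta)$.
\end{Lemma}

\begin{proof}
Let $B=(Y_v,Y_Q)$. Couple the two versions of $(Y_v^+,B)$ so that they differ with probability $\theta_0\le\theta$, and let $J$ indicate that they differ. For each version,
\[
0\le H(Y_v^+|B)-H(Y_v^+|B,J)\le H(J)\le\theta_0\log(e/\theta_0).
\]
The versions agree on $\{J=0\}$, so their values of $H(Y_v^+|B,J)$ differ by at most $\theta_0\log s$. The two errors add up to $\psi(\theta_0)$.
\end{proof}

For $\kappa\le\log s$, define $\eta\in(0,1)$ by $\psi(\eta)=\kappa/4$.

\begin{Lemma}\label{lem:greedy}
Let $q$ have gap $g\ge\kappa$, and let $m=\Delta+\lceil2(\log s)/g\rceil$. If $\|\phat-q\|_m<\eta$, then PIMRecGreedy$(\kappa)$ returns $\Nv$ for every $v$.
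\end{Lemma}

\begin{proof}
Let $|U|<m$. By Lemma~\ref{lem:cont}, the gains given $U$ under $\phat$ and $q$ differ by less than $\kappa/2$. So the pass stops if $\Nv\subseteq U$, and otherwise it adds a node whose empirical gain exceeds $g-\kappa/2\ge g/2$.

Consider a pass that starts from $\hat T(v)\subseteq\Nv$. The empirical entropy $H(Y_v^+|Y_v,Y_U)$ lies in $[0,\log s]$, so it cannot drop $m-\Delta$ times by more than $g/2$. Hence $|U|$ never reaches $m$, and the pass ends exactly when $U$ first contains $\Nv$. If $\hat T(v)\ne\Nv$, the last added node is thus a new neighbor. If $\hat T(v)=\Nv$, nothing is added and the algorithm stops.
\end{proof}

Write $T'=T-1$, and let $r=\frac1{T'}\sum_{t<T'}\prob(C(t)=0)$ be the expected fraction of resets. Theorem~\ref{thm:main} uses only the case $k=1$, $b=2$ of the next lemma.

\begin{Lemma}\label{lem:conc}
Let $k\ge1$ and $b=(k-1)(d+1)+2$. If
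\begin{equation}\label{eq:need}
T'\ge\frac{8b}{\eta^2}\Big(s^{m+2}+\log\frac{n^{m+1}}{\gamma}\Big),
\end{equation}
then with probability at least $1-\gamma$ there is a $k$-step law $q$ with $\|\phat-q\|_m\le r+\eta/2$.
\end{Lemma}

\begin{proof}
Let $\ell=b-1$, and let $\F_t$ be generated by $Y(0),\dots,Y(t)$. For $t\ge\ell$, let $\nu_t$ and $p_t$ be the conditional laws of $Y(t)$ and of $(Y(t),Y(t+1))$ given $\F_{t-\ell}$.

The law $\nu_t$ has the form $\nu K^k$. To see this, fix the coins and follow the map $j\mapsto(j-1)^*$ from $t$ until it reaches a time at most $t-\ell$. Each move accounts for one application of $K$ and goes back at most $d+1$ steps, so there are at least $k$ moves. Averaging over the coins preserves the form $\nu K^k$.

Thus $q_t(y,y')=\nu_t(y)K(y,y')$ is a $k$-step law. Since $C(t)$ is independent of $\F_t$, the total variation distance between $p_t$ and $q_t$ is at most $\prob(C(t)=0)$. For $t<\ell$ let $q_t$ be any $k$-step law, and set $q=\frac1{T'}\sum_{t<T'}q_t$. This is a random $k$-step law.

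Fix an event $A$ and let $D_t=\mathbf 1_A(Y(t),Y(t+1))-p_t(A)$. Then
\[
\phat(A)-q(A)\le r+\frac{\ell}{T'}+\frac1{T'}\sum_{\ell\le t<T'}D_t,
\]
and $\ell/T'\le\eta/4$ by \eqref{eq:need}. The variable $D_t$ is $\F_{t+1}$-measurable. Given $\F_{t+1-b}$, it has mean zero and lies in an interval of length one. So the $D_t$ with $t\equiv j\pmod b$ are martingale differences; call their sum $S_j$. H\"older's inequality and repeated use of Hoeffding's lemma give
\[
\E e^{z\sum_tD_t}\le\prod_{j=1}^{b}\big(\E e^{bzS_j}\big)^{1/b}\le e^{bz^2T'/8}.
\]
By Markov's inequality with $z=\eta/b$,
\[
\prob\Big(\sum_tD_t>T'\eta/4\Big)\le e^{-T'\eta^2/(8b)}.
\]
The family of events defining $\|\cdot\|_m$ is closed under complements and has at most $n^{m+1}2^{s^{m+2}}$ members. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to compare the parameters. Since $\Delta w\le1$ and $\sigma^2\le1/8$, we have $\Delta\kappa\le\Delta\kappa_0\le\log s$.

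The estimates in this paragraph use only \eqref{eq:acc}, \eqref{eq:reset} and $\Delta\kappa\le\log s$. We have $P\ge2\Delta+1\ge3$, so $\xi\ge16s\ge32$ and $\Lambda\ge\log(2\xi)>4$. By \eqref{eq:acc}, $\psi(\delta)$ and $\psi(\delta')$ are at most $\kappa/4$, so $\delta,\delta'\le\eta$. By \eqref{eq:reset},
\begin{equation}\label{eq:r}
r=(T-1)^{\alpha-1}/\beta_1<\delta'/4\le\eta/4.
\end{equation}
For any $g\ge\kappa$, the integer $m$ of Lemma~\ref{lem:greedy} satisfies $m+2\le\Delta+P+2\le2P$. Hence $s^{m+2}\le\xi^2/16$ and $\log(n^{m+1}/\gamma)\le2\Lambda$, and \eqref{eq:need} follows from
\begin{equation}\label{eq:enough}
T'\ge b\,(\xi^2/2+16\Lambda)/\delta^2.
\end{equation}

Now take $g=\kappa_0$, $k=1$ and $b=2$. As $\xi^2+32\Lambda\le\xi^2\Lambda$, the hypothesis on $T$ gives \eqref{eq:enough}. By Lemma~\ref{lem:conc} and \eqref{eq:r}, with probability at least $1-\gamma$ some one-step law $q$ satisfies $\|\phat-q\|_m<\eta$. Lemmas~\ref{lem:gap} and~\ref{lem:greedy} then show that the output is correct.

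For the last assertion, fix $\kappa_0$, $s$ and $\gamma$, and let $\kappa\to0$. Then $m$ stays bounded, so the right side of \eqref{eq:need} is $O(\kappa^{-2}\log^2(1/\kappa)\log n)$. Since $c_1<\beta_1\delta'$ and $P>1/\kappa$, the first term of \eqref{eq:SC} is at least
\[
12\Lambda/\delta'\ge48\Lambda(\log\xi)/\kappa\ge\kappa^{-3}\log n.
\]
So that term implies \eqref{eq:need} for all small $\kappa$.
\end{proof}

The rest of the Appendix concerns the larger thresholds of Section~\ref{sec:kappa}.

\begin{Lemma}\label{lem:mix}
If $\lambda'<1$, every $k$-step law $q$ satisfies $\|q-\pi\|_m\le(m+2)s^2(\lambda')^k$.
\end{Lemma}

\begin{proof}
Let $Y,Y'$ be the observations of one node at hidden values $x<x'$. We claim that they can be coupled so that
\[
\E|Y-Y'|\le\max\{1,2(\bar\mu+L)\}\,(x'-x).
\]
The two laws of $M$ are within $L(x'-x)$ in total variation. Coupling them, and using common uniform variables for the trials, gives the factor $1+L$. This suffices if $\bar\mu+L\ge1$.

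Otherwise $\prob(M=1)\ge1-\bar\mu>L$. For $z\in[0,1)$, raising the success probability from $x$ to $x'$ raises $\prob(Y>z)$ by at least $\prob(M=1)(x'-x)$. Changing the law of $M$ then lowers it by at most $L(x'-x)$. So $Y'$ stochastically dominates $Y$, and the monotone coupling has $\E|Y-Y'|=x'-x$. This proves the claim.

Run $W$ beside a stationary copy $W'$, with the same $Z$ and with these couplings at each node. By \eqref{eq:dyn} and induction, $\max_v\E|W_v(t)-W'_v(t)|\le(\lambda')^t$. Distinct points of $\chi$ are at least $(\bar M+1)^{-2}\ge s^{-2}$ apart. Markov's inequality and a union bound over $m+2$ coordinates give the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
By \eqref{eq:stat} and Lemma~\ref{lem:gap}, $\pi$ has gap $g=\kappa$. Adding the neighbors of a node one at a time in \eqref{eq:stat} shows that $\Delta\kappa\le\log s$. So the estimates leading to \eqref{eq:r} and \eqref{eq:enough} apply.

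Put $R=(1+\lambda')/(1-\lambda')$ and $k=\lceil2R\log\xi\rceil$. Then $b\le k(d+1)\le2R(d+1)\log(2\xi)$. As $\log(2\xi)\le\min\{\Lambda,\xi^2/32\}$, the right side of \eqref{eq:enough} is at most $(d+1)F(\lambda')\Lambda$. Hence, with probability at least $1-\gamma$, some $k$-step law $q$ has $\|\phat-q\|_m<3\eta/4$.

Since $\log(1/\lambda')\ge2/R$, Lemma~\ref{lem:mix} gives $\|q-\pi\|_m\le2Ps^2\xi^{-4}$. This is at most $1/(256sP^2)$, because $\xi\ge4sP$ and $\xi\ge8$. Also $1/P<\kappa=4\psi(\eta)\le8\sqrt{s\eta}$, so $1/(256sP^2)\le\eta/4$. Thus $\|\phat-\pi\|_m<\eta$, and Lemma~\ref{lem:greedy} applies.
\end{proof}

\begin{Example}[A nearly frozen node]\label{ex}
Take $V=\{1,2\}$, $\bar M=0$, $\mu_v\equiv0$ and $Z_v\equiv l_v=1/2$. The observations are bits, and $\lambda=0$. Let $a_{11}=1$, $\alpha_1=1-\tau$ and $a_{12}=a_{22}=\alpha_2=1/2$.\footnote{The weight $1$ is forced at a node without neighbors. The text of \cite{SC} writes weights in $(0,1)$, but its experiments use the weights $1/|\Nv|$ on lines and trees, where the value $1$ occurs.} In the chain $W$, node~1 flips with probability $\tau/2$, and $\E[Y_2^+|Y]=(1+Y_1+Y_2)/4$.

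Under $\pi$ the bit $Y_1$ is uniform, and each value of $(Y_1,Y_2)$ has probability in $[1/8,3/8]$. So $\E[Y_1|Y_2]\in[1/4,3/4]$. Revealing $Y_1$ therefore shifts the law of $Y_2^+$ given $Y_2$ by at least $1/8$ in $\ell_1$, and Assumption~1 of \cite{SC} holds uniformly in $\tau$. Moreover,
\[
\Cov(Y_2^+,Y_1|Y_2)=\tfrac14\Var(Y_1|Y_2)\ge\tfrac3{64},
\]
so \eqref{eq:pinsker} gives \eqref{eq:stat} with $\kappa=1/60$ for every $\tau\in(0,1)$.

For this $\kappa$, conditions \eqref{eq:acc}--\eqref{eq:SC} do not involve $\tau$. Fix parameters and a $T$ that satisfy them. With probability at least $1-T\tau/2$, node~1 is constant throughout the sample, whatever the initial law and the resets. Its empirical gain is then zero, and the edge $(1,2)$ is missed. The probability of failure tends to one as $\tau\to0$.
\end{Example}

\end{document}
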